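# SECOND-ORDER NECESSARY CONDITIONS WITH APPROXIMATE HESSIAN MATRICES, AND THEIR CONVERSE, FOR PROBLEMS WITH $C^1$-DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $C^1$ constraints, a feasible point and a multiplier, we determine, up to an arbitrarily small enlargement, which compact sets of matrices are approximate Hessians of the Lagrangian for some objective that has a local minimum and satisfies the Kuhn–Tucker conditions there. We do so for Lagrangians in each class $C^{1,\alpha}$, $0\le\alpha\le1$, without constraint qualifications. For $\alpha<1$ the answer is a directional inequality with a curvature term that does not depend on the objective. For $\alpha=1$ it is an inequality along all paths, which can be strictly stronger when the matrices are not symmetric. The results contain the necessary conditions of Jeyakumar and Wang.

## 1. Introduction

This work asks how much an approximate Hessian can reveal about a local minimum. Jeyakumar and Wang [11] proved that, at a local minimum with a Kuhn–Tucker multiplier, each direction $u$ of a suitable cone admits an approximate Hessian matrix $M$ of the Lagrangian with $\langle Mu,u\rangle\ge0$. Their Theorem 3.1 covers $C^1$-data, but only feasible directions. Their Theorem 3.2 reaches Bouligand tangent directions, as in the $C^{1,1}$ theory of [7]. It assumes that the approximate Hessian map is regular and locally bounded, and the latter assumption forces the Lagrangian to be $C^{1,1}$.

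Later work has varied the derivative and the hypotheses. Luc [13] admits unbounded approximate Hessians, using upper semi-continuity and recession matrices. Ginchev and Ivanov [4, 9] treat $C^1$ inequality constraints through second-order derivatives along rays, and Gutiérrez, Jiménez and Novo [6] treat continuous or stable derivatives. Second-order subdifferentials are used in [2] for calm gradients and in [1, 8] for $C^{1,1}$-data. To our knowledge, none of these works determines the strongest conclusion that an approximate Hessian allows.

We find that conclusion for bounded approximate Hessians and a fixed multiplier. Our necessary condition uses the approximate Hessian at the minimum only, and needs neither regularity nor a constraint qualification. For a $C^{1,1}$ Lagrangian it requires an integral inequality along *every path* from $0$ to $u$; the condition of [11] is the case of the straight path. For a $C^{1,\alpha}$ Lagrangian with $\alpha<1$, including the $C^1$ case $\alpha=0$, it is a directional inequality with a curvature term. We then prove the converse: a compact set that passes the test becomes, after an arbitrarily small enlargement, an approximate Hessian at a local minimum for some objective. Thus every necessary condition that applies to all approximate Hessians, and is preserved under Hausdorff limits, follows from ours. We make no such claim for conditions that exploit the construction of one particular generalized Hessian.

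Several ingredients have earlier sources. Comparing feasible points with points on a ray is the device of [1, 4]. For $\alpha=1$ our curvature term is a second subderivative [14, Chapter 13], of the kind used in [3]. The path integral is the optical length of Hamilton–Jacobi theory [12]. Testing a condition against all objectives goes back, at first order, to Gould and Tolle [5].

The paper is arranged as follows. Section 2 develops the path integral. Section 3 proves the necessary conditions and evaluates the curvature term. Section 4 proves the converse. Section 5 gives a companion sufficient condition for $C^{1,1}$ Lagrangians.

## 2. Approximate Hessian matrices and path integrals

We write $S$ for the unit sphere of $\mathbb R^n$ and $\mathbb B$ for the closed unit ball of $n\times n$ matrices in the operator norm. The class $C^{1,0}$ is $C^1$. Throughout, $\mathcal M$ is a nonempty compact set of $n\times n$ matrices, $\|\mathcal M\|=\max_{M\in\mathcal M}\|M\|$, and
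$$H(x,y)=\max_{M\in\mathcal M}\langle My,x\rangle,\qquad q(u)=H(u,u).$$
Replacing $\mathcal M$ by $\mathcal M+\varepsilon\mathbb B$ adds $\varepsilon|x||y|$ to $H$.

DEFINITION 2.1 ([10, 11]). The set $\mathcal M$ is an **approximate Hessian** of a $C^1$-function $F$ at $a$ if
$$\limsup_{t\downarrow0}\frac{\langle y,\nabla F(a+tx)-\nabla F(a)\rangle}{t}\le H(x,y)\qquad\forall x,y\in\mathbb R^n.\tag{2.1}$$

The matrices need not be symmetric, and the product construction of [11, Proposition 2.3] generally gives non-symmetric ones. The function $q$ uses (2.1) only for $y=x$. To use all of it, define
$$Q(u)=2\inf_\gamma\int_0^1H(\gamma(\tau),\gamma'(\tau))\,d\tau,\tag{2.2}$$
where $\gamma$ runs over the Lipschitz paths from $0$ to $u$. The integral is unchanged by increasing reparametrizations.

PROPOSITION 2.1. *We have $Q\le q$, with equality if all matrices of $\mathcal M$ are symmetric. Either $Q\equiv-\infty$, or $Q$ is finite, locally Lipschitz and positively homogeneous of degree two. In the latter case $\langle\nabla Q(x),y\rangle\le2H(x,y)$ for all $y$, wherever $\nabla Q(x)$ exists.*

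PROOF. The straight path gives $Q\le q$. Appending a segment to a path gives
$$Q(x+y)\le Q(x)+2\int_0^1H(x+\tau y,y)\,d\tau .$$
This yields the alternative, the Lipschitz property and the gradient inequality. Homogeneity follows by scaling paths.

Suppose that the matrices are symmetric. At almost every $\tau$, both $\gamma$ and $q\circ\gamma$ are differentiable. If $M$ attains $q(\gamma(\tau))$, then $q\circ\gamma-\langle M\gamma,\gamma\rangle$ has a minimum at $\tau$. Hence $(q\circ\gamma)'=2\langle M\gamma',\gamma\rangle\le2H(\gamma,\gamma')$ there. Integration gives $q\le Q$. ∎

PROPOSITION 2.2. *Let $\mathcal M$ be an approximate Hessian of $F$ at $a$, and put*
$$R(u)=\limsup_{t\downarrow0}\frac2{t^2}\big(F(a+tu)-F(a)-t\langle\nabla F(a),u\rangle\big).$$
*Then*
$$\limsup_{t\downarrow0}t^{-1}|\nabla F(a+tu)-\nabla F(a)|\le\sqrt n\,\|\mathcal M\||u|\tag{2.3}$$
*and $R\le q$. If $F$ is $C^{1,1}$ near $a$, then $Q$ is finite and $R\le Q$.*

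PROOF. For (2.3), apply (2.1) with $y$ equal to each coordinate vector and its negative. For $R\le q$, take $x=y=u$ and integrate along the ray. For any Lipschitz path $\gamma$ from $0$ to $u$, the quotient defining $R(u)$ equals
$$2\int_0^1t^{-1}\langle\gamma',\nabla F(a+t\gamma)-\nabla F(a)\rangle\,d\tau .$$
If $F$ is $C^{1,1}$, the integrands are uniformly bounded for small $t$, so Fatou's lemma and (2.1) give $R\le Q$. In particular $Q(0)\ge0$, and $Q$ is finite. ∎

PROPOSITION 2.3. *Let $Q$ be finite and $\eta>0$. There is a $C^{1,1}$-function $\varphi$, positively homogeneous of degree two and smooth away from $0$, such that*
$$|2\varphi(x)-Q(x)|\le\eta|x|^2,\qquad\langle\nabla\varphi(x),y\rangle\le H(x,y)+\eta|x||y|\qquad\forall x,y.$$

PROOF. Let $\pi$ be a smooth probability density supported in the unit ball, and put
$$\varphi(x)=\tfrac12\int Q(x+\delta|x|z)\,\pi(z)\,dz.$$
A change of variable shows that $\varphi$ is smooth away from $0$. It is homogeneous of degree two, so its Hessian is bounded and it is $C^{1,1}$. The first estimate holds for small $\delta>0$ by Proposition 2.1. For $x\ne0$, Rademacher's theorem and dominated convergence allow differentiation under the integral. This gives
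$$\langle\nabla\varphi(x),y\rangle\le\int H\Big(x+\delta|x|z,\;y+\delta\frac{\langle x,y\rangle}{|x|}z\Big)\pi(z)\,dz\le H(x,y)+(2\delta+\delta^2)\|\mathcal M\||x||y|,$$
and the second estimate follows for small $\delta$. ∎

The next example shows that $q$ and $Q$ can have opposite signs in every direction.

EXAMPLE 2.1. In $\mathbb R^2$ let $T$ be the rotation through $\pi/2$, let $N>1$, and put
$$\mathcal M=\{-I+N(T+\Sigma):\ \Sigma\text{ is a reflection in a line through }0\}.$$
Then
$$H(x,y)=-\langle x,y\rangle+N\big(\langle Ty,x\rangle+|x||y|\big),\qquad q(u)=(N-1)|u|^2.$$
Since $H(x,y)\ge-\langle x,y\rangle$, the set $\mathcal M$ is an approximate Hessian of $-|x|^2/2$ at $0$, and $Q(u)\ge-|u|^2$. The spiral $\gamma(\theta)=e^{\theta/k}e^{\theta T}u$, $\theta\le0$, has finite length and satisfies $\gamma'=\gamma/k+T\gamma$. Along it,
$$2\int H(\gamma,\gamma')\,d\theta=-|u|^2+Nk\big(\sqrt{1+k^{-2}}-1\big)|u|^2.$$
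Letting $k\to\infty$ gives $Q(u)=-|u|^2$.

## 3. Second-order necessary optimality conditions

Consider the problem

$$\text{(P)}\qquad\text{Minimize }f(x)\quad\text{subject to }g_i(x)\le0,\ i=1,\dots,p;\quad h_j(x)=0,\ j=1,\dots,m,$$

with $C^1$-functions on $\mathbb R^n$ and feasible set $C$. Fix $a\in C$, $\lambda\in\mathbb R^p_+$ and $\mu\in\mathbb R^m$ with $\lambda_ig_i(a)=0$ for all $i$. Put
$$L=f+\sum_i\lambda_ig_i+\sum_j\mu_jh_j,\qquad s=-\sum_i\lambda_ig_i,\qquad C(\lambda)=\{x\in C:s(x)=0\}.$$
The Kuhn–Tucker conditions now read $\nabla L(a)=0$. On $C$ we have $f=L+s$ and $s\ge0$. The Bouligand tangent cone to $C(\lambda)$ at $a$ is denoted by $B(C(\lambda),a)$.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(r)>0$ for $r>0$. We write $\rho_\omega(r)=r\omega(r)$. Let $W_0$ be the set of all moduli, and let $W_\alpha=\{Kr^\alpha:K>0\}$ for $0<\alpha\le1$.

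Any nonnegative function that tends to $0$ at $0$ is majorized near $0$ by a modulus, as one sees by taking a concave majorant. Applying this to $\sup_k\min\{\omega_k,1/k\}$ shows that any countably many moduli $\omega_k$ are each majorized near $0$ by a single modulus.

DEFINITION 3.1. For a modulus $\omega$, let
$$d_\omega(v)=\liminf_{t\downarrow0}\frac2{t^2}\inf_{x\in C}\big[s(x)+\rho_\omega(|x-a-tv|)\big].$$
The **curvature term** of order $\alpha\in[0,1]$ is
$$\kappa_\alpha(u)=\sup_{\omega\in W_\alpha}\ \liminf_{v\to u}d_\omega(v),$$
where $v=u$ is allowed in the lower limit.

The function $\kappa_\alpha$ does not involve $f$. It takes values in $[0,\infty]$, vanishes at $0$, and is lower semi-continuous and positively homogeneous of degree two. If $\omega\le\omega'$ near $0$, then $d_\omega\le d_{\omega'}$. Hence $\kappa_1\le\kappa_\alpha\le\kappa_0$.

THEOREM 3.1. *Let $a$ be a local minimum of* (P) *with $\nabla L(a)=0$. Suppose that $L$ is $C^{1,\alpha}$ near $a$, where $0\le\alpha\le1$, and that $\mathcal M$ is an approximate Hessian of $L$ at $a$. Then*
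$$q(u)+\kappa_\alpha(u)\ge0\qquad\forall u\in\mathbb R^n.\tag{3.1}$$
*If $\alpha=1$, then moreover*
$$Q\text{ is finite and}\quad Q(u)+\kappa_1(u)\ge0\qquad\forall u\in\mathbb R^n.\tag{3.2}$$

PROOF. Let $\omega_0\in W_\alpha$ be a modulus of continuity of $\nabla L$ on a ball about $a$. Fix $u$ and $\varepsilon>0$, and put
$$\beta=1+\sqrt n\,\|\mathcal M\|(|u|+1),\qquad\omega=\Big(1+\frac{\beta^2}{4\varepsilon\omega_0(1)}\Big)\omega_0\in W_\alpha.$$
For $r\le1$, concavity gives $\omega_0(r)\ge r\omega_0(1)$, and therefore
$$\beta tr+r\omega_0(r)\le\varepsilon t^2+\rho_\omega(r).\tag{3.3}$$

Let $|v-u|<1$ and $d_\omega(v)<c<\infty$. Choose $t_k\downarrow0$ and $x_k\in C$ such that
$$2s(x_k)+2\rho_\omega(r_k)<ct_k^2,\qquad\text{where }r_k=|x_k-a-t_kv|.$$
Then $r_k\to0$ and $x_k\to a$. For large $k$, (2.3) gives $|\nabla L(a+t_kv)|\le\beta t_k$. Local minimality, the mean-value theorem and (3.3) now yield
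$$L(a)\le L(x_k)+s(x_k)\le L(a+t_kv)+\varepsilon t_k^2+\rho_\omega(r_k)+s(x_k).$$
With $R$ as in Proposition 2.2 for $F=L$, this gives $R(v)\ge-c-2\varepsilon$. Consequently
$$q(v)+d_\omega(v)\ge-2\varepsilon\qquad\text{for }|v-u|<1.$$
Since $q$ is continuous, $q(u)+\kappa_\alpha(u)\ge-2\varepsilon$, and (3.1) follows. If $\alpha=1$, then $Q$ is finite and continuous and $R\le Q$, so the same argument gives (3.2). ∎

We now evaluate the curvature term at the two ends of the scale.

PROPOSITION 3.1. *With the lower limit over an empty family taken as $+\infty$,*
$$\kappa_1(u)=\liminf_{\substack{t\downarrow0,\ u'\to u\\ a+tu'\in C}}\frac{2s(a+tu')}{t^2}.$$

PROOF. Suppose that $a+t_ku_k\in C$, $t_k\downarrow0$ and $u_k\to u$. For $\omega\in W_1$ we have $\rho_\omega(t_k|u_k-u|)=o(t_k^2)$. Hence $d_\omega(u)$ is at most the right-hand side, and so is $\kappa_1(u)$.

Conversely, let $\kappa_1(u)<c$. Using $\omega(r)=kr$, we find $v_k\to u$, $t_k\downarrow0$ and $x_k\in C$ with
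$$2s(x_k)+2k|x_k-a-t_kv_k|^2<ct_k^2.$$
Then $(x_k-a)/t_k\to u$, so the right-hand side is at most $c$. ∎

COROLLARY 3.1. *Let $a$ be a local minimum of* (P) *with $\nabla L(a)=0$. Let $L$ be $C^{1,1}$ near $a$, with approximate Hessian $\mathcal M$ at $a$. Then every Lipschitz path $\gamma$ from $0$ to a point of $B(C(\lambda),a)$ satisfies*
$$\int_0^1\max_{M\in\mathcal M}\langle M\gamma'(\tau),\gamma(\tau)\rangle\,d\tau\ge0.$$

PROOF. By Proposition 3.1, $\kappa_1$ vanishes on $B(C(\lambda),a)$. Apply (3.2). ∎

A locally bounded approximate Hessian map makes $\nabla L$ locally Lipschitz [11, Section 2]. Corollary 3.1 therefore applies under the hypotheses of [11, Theorem 3.2], and straight paths give the conclusion of that theorem. The improvement can be strict. In Example 2.1, viewed as an unconstrained problem, the condition of [11] holds strictly in every nonzero direction, while Corollary 3.1 shows that $0$ is not a local minimum.

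For $C^1$ Lagrangians the relevant notion concerns whole sets of directions.

DEFINITION 3.2. Let $c\ge0$. A closed set $Y\subset\mathbb R^n$ is **$c$-attached** if, for every open set $V$ meeting $Y$, there are $t_k\downarrow0$, $v_k\in Y\cap V$ and $x_k\in C$ with
$$|x_k-a-t_kv_k|=O(t_k^2),\qquad2s(x_k)\le ct_k^2.$$

THEOREM 3.2. *For every $u$,*
$$\kappa_0(u)=\inf\{c\ge0:\ u\text{ lies in a }c\text{-attached set}\},$$
*where $\inf\emptyset=+\infty$.*

PROOF. Let $Y$ be $c$-attached and let $\omega$ be a modulus. Let $O_j$ consist of those $v\in Y$ for which some $t\in(0,1/j)$ and $x\in C$ satisfy
$$2s(x)+2\rho_\omega(|x-a-tv|)<(c+1/j)t^2.$$
The set $O_j$ is open in $Y$. It is dense in $Y$ because $\rho_\omega(r)=o(r)$. By Baire's theorem $\bigcap_jO_j$ is dense in $Y$, and $d_\omega\le c$ on this intersection. Hence $\kappa_0\le c$ on $Y$.

Conversely, let $\kappa_0(u)<c<\infty$. Call $v$ *$\omega$-remote* if, for all small $t>0$, no $x\in C$ satisfies both
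$$2s(x)\le ct^2\quad\text{and}\quad2\rho_\omega(|x-a-tv|)\le ct^2.$$
Such a point has $d_\omega(v)\ge c$, and it remains remote when $\omega$ is increased near $0$.

Let $G$ be the union of the open sets whose points are all remote for some common modulus. Then $u\notin G$. Countably many of these open sets cover $G$, so a single modulus $\omega_0$ serves all points of $G$. We show that $Y=\mathbb R^n\setminus G$ is $c$-attached.

Suppose that an open set $V$ meeting $Y$ violates Definition 3.2. Then
$$\Delta(t)=\inf\{|x-a-tv|:\ v\in Y\cap V,\ x\in C,\ 2s(x)\le ct^2\}$$
satisfies $\Delta(t)/t^2\to\infty$ as $t\downarrow0$. Put $e(t)=\min\{\Delta(t),t\}$, and choose $t_0>0$ with $e(t)\ge t^2$ on $(0,t_0]$. The function
$$\psi(r)=\sup\{ct^2/e(t):\ 0<t\le t_0,\ e(t)\le r\}$$
tends to $0$ with $r$, because $e(t)\le r$ forces $t\le\sqrt r$. Take a modulus $\omega$ that majorizes $\psi$ and $\omega_0$ near $0$. For small $t$,
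$$\rho_\omega(\Delta(t))\ge\rho_\omega(e(t))\ge ct^2.$$
Thus every point of $Y\cap V$ is $\omega$-remote, and so is every point of $V\setminus Y$. This gives $V\subset G$, a contradiction. ∎

COROLLARY 3.2. *Let $a$ be a local minimum of* (P) *with $\nabla L(a)=0$, and let $\mathcal M$ be an approximate Hessian of $L$ at $a$. For every $u$ in a $0$-attached set there is $M\in\mathcal M$ with $\langle Mu,u\rangle\ge0$. This applies to the closure of each of the sets*
$$\Big\{v:\liminf_{t\downarrow0}t^{-2}\operatorname{dist}(a+tv,C(\lambda))<\infty\Big\},\qquad\operatorname{int}B(C(\lambda),a).\tag{3.4}$$

PROOF. The first assertion follows from Theorems 3.1 and 3.2. The closure of the first set is $0$-attached, with constant sequences $v_k$. If $v\in V\cap\operatorname{int}B(C(\lambda),a)$, there are points $x_k=a+t_kv_k\in C(\lambda)$ with $t_k\downarrow 0$ and $v_k\to v$. Eventually $v_k\in V\cap\operatorname{int}B(C(\lambda),a)$, so the second closure is also $0$-attached. ∎

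The first set in (3.4) contains all feasible directions to $C(\lambda)$. Hence Corollary 3.2 includes the second-order assertion of [11, Theorem 3.1].

COROLLARY 3.3. *Suppose that the active constraints, including the equalities, have linearly independent gradients at $a$ and admit approximate Hessians at $a$. Then, for every $\alpha\in[0,1]$, $\kappa_\alpha$ equals $0$ on the cone*
$$D=\{u:\ \langle\nabla g_i(a),u\rangle\le0\text{ if }g_i(a)=0,\ \ \langle\nabla s(a),u\rangle=0,\ \ \langle\nabla h_j(a),u\rangle=0\ \forall j\}$$
*and $+\infty$ elsewhere.*

PROOF. If $\kappa_1(u)<\infty$, Proposition 3.1 and first-order expansions give $u\in D$.

Let $u\in D$, and let $\Phi$ be the map formed by the active constraints. By (2.3), $\Phi(a+tu)=t\nabla\Phi(a)u+O(t^2)$. Since $\nabla\Phi(a)$ is onto, the inverse function theorem gives points $x_t$ with
$$\Phi(x_t)=t\nabla\Phi(a)u,\qquad|x_t-a-tu|=O(t^2).$$
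For small $t$ we have $x_t\in C(\lambda)$, so $\kappa_0(u)=0$. ∎

Attached sets can reach directions that parabolic approximations miss entirely.

EXAMPLE 3.1. Let $\Gamma$ be the middle-thirds Cantor set, and let $p_1,p_2,\dots$ be the right endpoints of the removed intervals. Choose $k_i\ge i$ so that $(p_i+3^{-k},\,p_i+2\cdot3^{-k})$ is a removed interval for all $k\ge k_i$. Put
$$y_{ik}=p_i+3^{-k}+i9^{-k},\qquad C=\{0\}\cup\{9^{-k}(1,y_{ik}):\ i\ge1,\ k\ge k_i\}.$$
This closed subset of $\mathbb R^2$ is the zero set of a smooth function. Take that function as the only constraint, with $a=0$ and $s=0$.

The point $9^{-k}(1,y_{ik})$ lies at distance $i(9^{-k})^2$ from $9^{-k}(1,p_i+3^{-k})$, and the $p_i$ are dense in $\Gamma$. Hence the cone $\{r(1,y):r\ge0,\ y\in\Gamma\}$ is $0$-attached, and Corollary 3.2 applies on it.

On the other hand, $\operatorname{dist}(y_{ik},\Gamma)=i9^{-k}$. For every real $y$ it follows that $9^k|y-y_{ik}|\to\infty$ as $k\to\infty$, uniformly in the admissible $i$. This is clear for $y\notin\Gamma$. For $y\in\Gamma$ the quantity is at least $i$, and it diverges for each fixed $i$. So the first set in (3.4) is $\{0\}$, and the second is empty.

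## 4. The converse of the necessary conditions

In this section the constraints, $a$, $\lambda$ and $\mu$ remain fixed, and the objective varies. We first construct cut-off functions that vary only within thin horns.

Let $\omega$ be a modulus with $\omega(r)/r\to\infty$ as $r\downarrow0$, and let $\delta>0$. Define $w$ by $\rho_\omega(w(r))=\delta r^2$. Then $w$ is increasing, $w(2r)\le4w(r)$, and $w(r)=o(r)$. Say that $F\in C^\infty(\mathbb R^n\setminus\{0\})$ has *order $k$* if
$$|\nabla^lF(x)|=O\big(|x|^kw(|x|)^{-l}\big)\quad\text{as }x\to0,\qquad l=0,1,2.$$
Quadratic forms have order $2$, and orders add under multiplication.

LEMMA 4.1. (i) *For every $Z\subset\mathbb R^n\setminus\{0\}$ there is a function $\chi$ of order $0$, with values in $[0,1]$, that equals $1$ near each point of $Z$ and vanishes near each $x\ne0$ with $\operatorname{dist}(x,Z)>w(|x|)$.*

(ii) *If $F$ has order $2$ and we set $F(0)=0$, then $F$ is $C^1$, $\nabla F(0)=0$, and a multiple of $\omega$ is a modulus of continuity of $\nabla F$ near $0$.*

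PROOF. (i) Take a smooth partition of unity $\{\zeta_j\}_{j\in\mathbb Z}$ subordinate to the annuli $2^{j-1}<|x|<2^{j+1}$, with $|\nabla^l\zeta_j|=O(2^{-jl})$. Put $w_j=w(2^{j-1})$, so that $w_j\le w(|x|)\le16w_j$ on the $j$th annulus. Let $\chi_j$ be the mollification, at radius $w_j/4$, of the characteristic function of $\{\operatorname{dist}(\cdot,Z)<w_j/2\}$. Then $\chi_j=1$ within distance $w_j/4$ of $Z$, $\chi_j=0$ beyond distance $3w_j/4$, and $|\nabla^l\chi_j|=O(w_j^{-l})$. The function $\chi=\sum_j\zeta_j\chi_j$ has the required properties.

(ii) We have $F(x)=O(|x|^2)$ and $|\nabla F(x)|=O(\omega(w(|x|)))$. So $F$ is $C^1$ and $\nabla F(0)=0$. Let $|y|\le|x|$ be small, and write $r=|x-y|>0$ and $w=w(|x|)\le|x|/2$.

If $r\ge w$, both gradients are $O(\omega(r))$. If $r<w$, the segment $[x,y]$ lies in $|x|/2\le|z|\le|x|$. There $|\nabla^2F(z)|=O(\omega(w)/w)$, and $\omega(w)/w\le\omega(r)/r$ by concavity. In either case $|\nabla F(x)-\nabla F(y)|=O(\omega(r))$. ∎

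THEOREM 4.1. *Let $0\le\alpha\le1$, and let $\mathcal M$ be any nonempty compact set of $n\times n$ matrices. The following are equivalent.*

(a) *Condition* (3.1) *holds if $\alpha<1$, and condition* (3.2) *holds if $\alpha=1$.*

(b) *For every $\varepsilon>0$ there is a $C^1$ objective $f$ such that $a$ is a local minimum of* (P), *$\nabla L(a)=0$, $L$ is $C^{1,\alpha}$ near $a$, and $\mathcal M+\varepsilon\mathbb B$ is an approximate Hessian of $L$ at $a$.*

*In* (b) *one may also require that $L$ be smooth away from $a$ and that $f(x)\ge f(a)+c|x-a|^2$ on $C$ near $a$, for some $c>0$.*

PROOF. Assume (b). Apply Theorem 3.1 to $\mathcal M+\varepsilon\mathbb B$ and let $\varepsilon\downarrow0$, keeping the direction fixed and, when $\alpha=1$, the path as well. This gives (a); finiteness of $Q$ follows from the case $u=0$.

Assume (a), and take $a=0$. It is enough to construct $L$ with $L(0)=0$ and then put $f=L-\sum_i\lambda_ig_i-\sum_j\mu_jh_j$.

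*The case $\alpha=1$.* Let $\eta=\varepsilon/3$, take $\varphi$ from Proposition 2.3, and put $L=\varphi+\eta|x|^2$. Then
$$\nabla L(tx)=t\nabla L(x)\ \ (t>0),\qquad\langle\nabla L(x),y\rangle\le H(x,y)+\varepsilon|x||y|.$$
So $\mathcal M+\varepsilon\mathbb B$ is an approximate Hessian of $L$ at $0$. Also $2L\ge Q+\eta|x|^2$.

Suppose that $f\ge\eta|x|^2/4$ fails on $C$ arbitrarily near $0$. Then there are $t_ku_k\in C$, with $t_k\downarrow0$ and $u_k\to u$ in $S$, such that
$$2s(t_ku_k)/t_k^2<-Q(u_k)-\eta/2.$$
Proposition 3.1 gives $Q(u)+\kappa_1(u)\le-\eta/2$, contrary to (3.2).

*The case $\alpha<1$.* Let $\eta=\varepsilon/5$. We proceed in three steps.

*Step 1: one modulus for all directions.* As $\omega$ ranges over $W_\alpha$, the sets
$$\{u\in S:\ q(u)+\liminf_{v\to u}d_\omega(v)>-\eta\}$$
form an open cover of $S$. Adding the moduli of a finite subcover gives $\omega\in W_\alpha$ with
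$$q(v)+d_\omega(v)>-\eta\qquad\forall v\in S.\tag{4.1}$$
If $\alpha=0$, add $\sqrt r$ to $\omega$. In all cases $\omega(r)/r\to\infty$. We use Lemma 4.1 with this $\omega$ and with $\delta=\eta/2$.

*Step 2: gluing quadratic forms.* For each $v\in S$, choose $M\in\mathcal M$ with $\langle Mv,v\rangle=q(v)$ and a symmetric matrix $A$ with $Av=M^Tv$. By continuity and compactness there are finitely many closed sets $E_i$ covering $S$, relatively open sets $U_i\supset E_i$, matrices $M_i\in\mathcal M$ and symmetric matrices $A_i$ such that
$$\langle A_iv,v\rangle>q(v)-\eta,\qquad|A_iv-M_i^Tv|<\eta\qquad\forall v\in U_i.\tag{4.2}$$
Let $\chi_i$ be the cut-off function for $\{tv:t>0,\ v\in E_i\}$, and put
$$\theta_i=\chi_i\prod_{j<i}(1-\chi_j),\qquad\varphi(x)=\tfrac12\sum_i\theta_i(x)\langle(A_i+4\eta I)x,x\rangle.$$
The $\theta_i$ are nonnegative and sum to $1$ away from $0$, and $\varphi$ has order $2$. Since $w(r)=o(r)$, for small $x$ the relation $\theta_i(x)\ne0$ implies $x/|x|\in U_i$. Hence, for some $r_0>0$,
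$$2\varphi(x)\ge q(x)+3\eta|x|^2\qquad(0<|x|<r_0).\tag{4.3}$$

Given $v\in S$, let $i$ be the first index with $v\in E_i$. For all small $t$, the functions $\chi_j$ with $j<i$ vanish near $tv$, while $\chi_i=1$ near $tv$. Thus
$$\nabla\varphi(tv)=t(A_i+4\eta I)v\qquad\text{for all small }t>0.\tag{4.4}$$

*Step 3: a correction that every ray eventually avoids.* Let
$$Z=\{x\in C:\ 0<|x|<r_0,\ \ 2\varphi(x)+2s(x)<\eta|x|^2\}.$$
By (4.3) and continuity, $2s(x)\le-q(x)-2\eta|x|^2$ on $\overline Z\subset C$. We claim that, for each $v\in S$,
$$\operatorname{dist}(tv,Z)>w(t)\qquad\text{for all small }t>0.\tag{4.5}$$
Otherwise there are $t_k\downarrow0$ and $x_k\in\overline Z$ with $|x_k-t_kv|\le w(t_k)$. Then $x_k/t_k\to v$ and
$$2s(x_k)+2\rho_\omega(|x_k-t_kv|)\le-q(x_k)-2\eta|x_k|^2+\eta t_k^2.$$
This gives $d_\omega(v)\le-q(v)-\eta$, contrary to (4.1).

Let $\chi$ be the cut-off function for $Z$. Choose $K>0$ with $2\varphi+2K|x|^2\ge\eta|x|^2$, and set
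$$L=\varphi+K|x|^2\chi,\qquad L(0)=0.$$
By Lemma 4.1, $L$ is $C^{1,\alpha}$ near $0$ and $\nabla L(0)=0$. Considering points in $Z$ and outside $Z$ separately, we obtain
$$2f=2L+2s\ge\eta|x|^2\qquad(x\in C,\ |x|<r_0).$$
Finally, let $v\in S$. By (4.5), $\chi$ vanishes near $tv$ for all small $t$. Hence (4.4) and (4.2) give, for such $t$ and all $y$,
$$t^{-1}\langle y,\nabla L(tv)\rangle\le\langle M_iy,v\rangle+5\eta|y|\le H(v,y)+\varepsilon|y|.$$
By homogeneity, $\mathcal M+\varepsilon\mathbb B$ is an approximate Hessian of $L$ at $0$. ∎

For $\alpha=1$ the problem just constructed satisfies all hypotheses of [11, Theorem 3.2]. Indeed, take $\mathcal M+\varepsilon\mathbb B$ as the approximate Hessian at $0$, and $\{\nabla^2L(x)\}$ elsewhere. This map is bounded. It is regular in the sense of [11, Definition 3.1], because for $u'\to u\ne0$,
$$\langle\nabla^2L(tu')u',u'\rangle=2L(u')\to\langle\nabla L(u),u\rangle\le q(u)+\varepsilon|u|^2,$$
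and the case $u=0$ follows from boundedness. So (3.2) is optimal, in the sense of Theorem 4.1, even under those hypotheses.

Under the assumptions of Corollary 3.3, condition (a) simplifies. It reads $q\ge0$ on $D$ when $\alpha<1$, and $Q\ge0$ on $D$ when $\alpha=1$.

The theorem also identifies all directions in which the conclusion of [11] is valid.

COROLLARY 4.1. *Let $0\le\alpha\le1$ and $u\in S$. The following are equivalent.*

(a) *For every objective and every approximate Hessian $\mathcal M$ satisfying the hypotheses of Theorem 3.1, some $M\in\mathcal M$ has $\langle Mu,u\rangle\ge0$.*

(b) *$\kappa_\alpha(u)=0$ or $\kappa_\alpha(-u)=0$.*

PROOF. Since $q$ is even, (b) implies (a) by (3.1).

If (b) fails, choose $0<c<\min\{\kappa_\alpha(u),\kappa_\alpha(-u)\}$. By lower semi-continuity, $\kappa_\alpha>c$ near $\pm u$. For large $N$, the symmetric matrix
$$A=-c\,uu^T+N(I-uu^T)$$
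therefore satisfies $\langle Av,v\rangle+\kappa_\alpha(v)\ge0$ on $S$. For $\{A\}$ we have $Q=q$, so Theorem 4.1 applies with $\varepsilon=c/2$. Every $M\in A+\varepsilon\mathbb B$ has $\langle Mu,u\rangle\le-c/2$, and (a) fails. ∎

EXAMPLE 4.1. Consider the single constraint $x_2-|x_1|^{3/2}=0$ at $a=0$. Every attached set lies in the tangent cone, which is the $x_1$-axis. Since $\operatorname{dist}((r,0),C)\sim|r|^{3/2}$, no attached set contains $(\pm1,0)$, and $\kappa_0(\pm1,0)=\infty$. Thus, for $C^1$ Lagrangians, the conclusion of [11, Theorem 3.2] can fail on the Bouligand cone even when the constraint gradient is nonzero.

EXAMPLE 4.2. Let $\mathcal M$ be as in Example 2.1, with no constraints, so that $\kappa_\alpha=0$. For every $\alpha<1$ and $\varepsilon>0$, the set $\mathcal M+\varepsilon\mathbb B$ is an approximate Hessian of some $C^{1,\alpha}$-function at a strict local minimum. For small $\varepsilon$, it is not an approximate Hessian of any $C^{1,1}$-function at a local minimum. Thus the path condition is specific to $\alpha=1$.

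## 5. Second-order sufficient conditions

For $C^{1,1}$ Lagrangians, paths also give a sufficient condition that uses the approximate Hessian at $a$ alone. Put
$$Q^-(u)=2\sup_\gamma\int_0^1\min_{M\in\mathcal M}\langle M\gamma',\gamma\rangle\,d\tau,$$
with paths as in (2.2). Then $-Q^-$ is the function (2.2) associated with $-\mathcal M$.

THEOREM 5.1. (i) *Suppose that $\nabla L(a)=0$, that $L$ is $C^{1,1}$ near $a$, and that $\mathcal M$ is an approximate Hessian of $L$ at $a$. If $Q^-+\kappa_1>0$ on $S$, then $f(x)\ge f(a)+c|x-a|^2$ on $C$ near $a$, for some $c>0$.*

(ii) *Let $\mathcal M$ be a nonempty compact set for which $Q^-$ is finite and $Q^-(u)+\kappa_1(u)\le0$ for some $u\in S$. For every $\varepsilon>0$ there is an objective such that $L$ is $C^{1,1}$, $\nabla L(a)=0$, $\mathcal M+\varepsilon\mathbb B$ is an approximate Hessian of $L$ at $a$, and $a$ is not a local minimum.*

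PROOF. Take $a=0$.

(i) We may assume that $L(0)=0$. The set $-\mathcal M$ is an approximate Hessian of $-L$, so Proposition 2.2 gives
$$\liminf_{t\downarrow0}2L(tu)/t^2\ge Q^-(u).$$
If the conclusion fails, there are $t_ku_k\in C$, with $t_k\downarrow0$ and $u_k\to u$ in $S$, such that $f(t_ku_k)\le o(t_k^2)$. Since $\nabla L$ is Lipschitz and vanishes at $0$, we have $L(t_ku_k)=L(t_ku)+o(t_k^2)$. Proposition 3.1 now gives $Q^-(u)+\kappa_1(u)\le0$, a contradiction.

(ii) Apply Proposition 2.3 to $-\mathcal M$ with $\eta=\varepsilon/3$, and put $L=-\varphi-\eta|x|^2$. As in Theorem 4.1, $\mathcal M+\varepsilon\mathbb B$ is an approximate Hessian of $L$ at $0$. Moreover $2L\le Q^--\eta|x|^2$. Along a feasible sequence $t_ku_k$ attaining $\kappa_1(u)$ in Proposition 3.1,
$$2f(t_ku_k)/t_k^2\to2L(u)+\kappa_1(u)\le-\eta.$$
So $0$ is not a local minimum. ∎

For the negative of the set in Example 2.1 we have $Q^-(u)=|u|^2$. Theorem 5.1 then certifies a strict local minimum, although every matrix of that set has an indefinite quadratic form.
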